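# On the Step Complexity of Interior-Point Paths with Agent-Wise Barrier Parameters

Claude

*Autonomous unpublished manuscript*

Abstract— **Coordinated primal-dual interior-point methods allow each agent of a multi-agent linear or convex quadratic program to use its own barrier parameter. This paper determines how many steps this freedom can save. We study strictly feasible polygonal paths along which the complementarity products of each agent stay within a factor $\kappa$ of each other, while the products of different agents are unrelated. With $M$ inequality constraints in total and at most $n$ per agent, the worst-case number of steps needed to reduce the duality gap of a central point by a factor $\epsilon$ is $\Theta(\ln(M/\epsilon)/\ln(1+\kappa/n))$. This holds for $n\ge3$, $\kappa\ge2$, $M$ larger than a polynomial in $n$ and $\kappa$, and $\exp(-2^{M/(4n)})\le\epsilon\le1/10$. For fixed $\kappa$, the count is linear in the size of the largest agent and only logarithmic in the number of agents. The lower bound holds however the directions, step-sizes and barrier parameters of the path are chosen. The upper bound is an existence result and does not provide an algorithm. At high accuracy, three constraints per agent can force exponentially many steps, whereas five steps suffice for linear programs with two constraints per agent and $\kappa\ge4$.**

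## I. Introduction

Our subject is the multi-agent problem

$$
\begin{aligned}
\min_{x^1,\dots,x^m}\quad & \sum_{i=1}^m f^i(x^i)\\
\text{s. t.}\quad & g^i(x^i)\le0,\quad C^ix^i=y^i,\qquad i=1,\dots,m,\\
&\sum_{i=1}^m D^iy^i=d ,
\end{aligned}\tag{1}
$$

with convex quadratic costs and affine constraints. Each agent has at most $n$ inequality constraints, and there are $M$ of them in total.

Bitlislioğlu and Jones [4] solve (1) by a coordinated primal-dual interior-point (PDIP) method. To save communication, they let every agent choose the perturbation of its own complementarity conditions, so that the barrier parameter varies between agents. They obtain an $\mathcal O(M\log(1/\epsilon))$ iteration bound under safeguards that keep all complementarity products, and all perturbations, within a constant factor of their global averages. Every iteration costs communication rounds, so it is natural to ask how far the best choice of agent-wise parameters could lower this count.

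We remove every restriction that compares different agents. We only require each agent to remain locally centered, in the sense that its own products differ by a factor of at most $\kappa$. Some requirement of this kind is needed, since otherwise a single segment leads to the optimum. In the range stated in the abstract, we show that the worst-case number of straight steps is

$$
\Theta\!\left(\frac{\ln(M/\epsilon)}{\ln(1+\kappa/n)}\right),\tag{2}
$$

with absolute constants. For fixed $\kappa$ this is $\Theta(n\ln(M/\epsilon))$, and it is attained by full Newton steps with positive non-uniform perturbations. A single agent needs only $\mathcal O(\sqrt n\log(1/\epsilon))$ steps [13]. Coupling many agents therefore raises the cost of each digit of accuracy from at most $\sqrt n$ to $n$, and no further.

Lower bounds for interior-point methods have a long history. Todd and Ye [11] treat long-step methods, and Deza, Nematollahi and Terlaky [5] bend the central path with repeated constraints. The work closest to ours is that of Allamigeon, Benchimol, Gaubert and Joswig [1], who show that polygonal paths in a wide neighborhood can need exponentially many segments. This was extended to self-concordant barriers in [3] and developed into the notion of straight line complexity in [2]. Kaul and Végh [8] recently gave a direct proof and an extension to Markov decision processes. These exponential bounds concern a neighborhood of one central path, whose width is fixed before the instance is chosen. The locally centered points contain an $m$-parameter family of weighted centers with unbounded weight ratios, so those results do not apply to them. Our construction uses the minimum-and-sum recursion of [1] and repeats constraints as in [5]. The new ingredients are a division of the constraints among agents that makes the recursion insensitive to all barrier parameters, and a final layer that produces the factor $n$.

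For upper bounds, following targets in the space of square roots of the products is due to Jansen, Roos, Terlaky and Vial [6]. Giving more weight to sensitive constraints is the idea behind the methods of Mądry [10] and of Lee and Sidford [9]. The latter needs $\tilde{\mathcal O}(\sqrt{\mathrm{rank}}\,\log(1/\epsilon))$ iterations. Jiang, Kyng and Zöcklein [7] use logarithmically many iterations, each of which solves a nonlinear recentering problem. Those works give algorithms. Our upper bound instead selects all weights at once by Brouwer's theorem. It keeps every agent centered along entire segments, starts from a prescribed point, and shows that the lower bound cannot be improved.

## II. Preliminaries

We make the following assumptions on (1).

*Assumption 1:* Each $f^i$ is convex quadratic and each $g^i$ is affine.

*Assumption 2:* Each local set $\{x^i: g^i(x^i)\le0\}$ is compact.

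*Assumption 3:* Some feasible point satisfies all inequalities strictly.

Our examples have $C^i=I$, so they also meet the rank assumption of [4].

### A. Weighted centers

After eliminating the outputs, (1) becomes the minimization of $f(x)=\frac12x^TQx+c^Tx$ subject to $Gx+s=h$, $Ex=d$ and $s\ge0$. Let $\mathcal F^0$ be the set of points $z=(x,s,\lambda,\gamma)$ with $s,\lambda>0$ and

$$
Gx+s=h,\qquad Ex=d,\qquad Qx+c+G^T\lambda+E^T\gamma=0 .\tag{3}
$$

We write $\chi(z)=(\lambda_js_j)_{j=1}^M$ for the vector of products and $\eta(z)=\lambda^Ts$ for the duality gap. Weak duality gives $f(x)-f^*\le\eta(z)$, where $f^*$ is the optimal value. For $z,z'\in\mathcal F^0$, (3) gives

$$
(\lambda-\lambda')^T(s-s')=(x-x')^TQ(x-x')\ge0 .\tag{4}
$$

For every positive $u\in\mathbb R^M$ there is a point $z(u)\in\mathcal F^0$ with $\chi_j=u_j^2$ for all $j$. It is obtained by minimizing $f-\sum_ju_j^2\ln s_j$ over the strictly feasible set. By Assumption 2 the minimum exists and $G$ is injective, so the Hessian is positive definite. Hence $x$, $s$ and $\lambda$ are unique, and they depend continuously on $u$ by the implicit function theorem. The choice of $\gamma$ will not matter. Every point of the central path becomes $z(\mathbf 1)$ after scaling the cost.

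### B. Balanced paths

Let $I_i$ be the index set of the constraints of agent $i$. A positive vector $\beta\in\mathbb R^M$ is *$\kappa$-balanced* if $\beta_j\le\kappa\beta_k$ whenever $j$ and $k$ lie in the same set $I_i$. These vectors form a convex cone. Define

$$
\mathcal B(\kappa)=\{z\in\mathcal F^0:\ \chi(z)\text{ is $\kappa$-balanced}\}.
$$

A *$\kappa$-balanced path with $K$ steps* is a sequence $z_0,\dots,z_K$ such that every segment $[z_{k-1},z_k]$ lies in $\mathcal B(\kappa)$.

The Newton direction $\Delta z$ for a perturbation vector $\beta$ preserves (3) and satisfies

$$
s_j\Delta\lambda_j+\lambda_j\Delta s_j=\beta_j-\lambda_js_j ,\qquad j=1,\dots,M.\tag{5}
$$

For such steps, the condition on whole segments follows from conditions on the iterates and the perturbations.

*Lemma 1:* Let $\beta$ be $\kappa$-balanced and $0<t\le1$. If $z$ and $z+t\Delta z$ lie in $\mathcal B(\kappa)$, so does the segment between them.

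*Proof:* By (5), $\chi_j(z+t\Delta z)=(1-t)\chi_j(z)+t\beta_j+t^2\Delta\lambda_j\Delta s_j$. Hence, for $\theta\in[0,1]$,

$$
\chi(z+\theta t\Delta z)=(1-\theta)(1+\theta-\theta t)\,\chi(z)+t\theta(1-\theta)\,\beta+\theta^2\chi(z+t\Delta z).
$$

The three coefficients are nonnegative. ∎

In Theorem 1 of [4], all products lie within a factor $1/\psi$ of their average, and all perturbations lie within a factor $1/\phi<1/\psi$ of theirs. Every run of that scheme with step-sizes at most one is therefore a $\psi^{-2}$-balanced path.

## III. Step complexity with agent-wise barrier parameters

### A. Short balanced paths

We first measure the loss of centrality on a chord between two weighted centers. The following is a weighted form of a standard consequence of (4); compare [7], [12].

*Lemma 2:* Let $z=z(u)$, $z'=z(u')$ and $e_j=\lambda_js_j'+\lambda_j's_j-2u_ju_j'$. Then

$$
e_j\ge0,\qquad \sum_je_j\le\|u-u'\|^2 .\tag{6}
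$$

Moreover, for $t\in[0,1]$ and $\bar u=(1-t)u+tu'$,

$$
\bar u_j^2\le\chi_j\big((1-t)z+tz'\big)\le\Big(1+\frac{e_j}{4u_ju_j'}\Big)\bar u_j^2 .\tag{7}
$$

*Proof:* The geometric mean of $\lambda_js_j'$ and $\lambda_j's_j$ is $u_ju_j'$, so $e_j\ge0$. Expanding gives $\sum_je_j=\|u-u'\|^2-(\lambda-\lambda')^T(s-s')$, and (4) yields (6). The middle term of (7) equals $\bar u_j^2+t(1-t)e_j$, and $\bar u_j^2\ge4t(1-t)u_ju_j'$. ∎

Thus the total error of a step is limited, and an agent with a large barrier parameter is protected from it. Raising a parameter is itself a move, however, and may disturb other agents. We therefore begin with very small moves and enlarge them geometrically. Each phase installs the protection needed in the next one.

*Theorem 1:* Let $z_0\in\mathcal B(\kappa_0)$, $\delta>0$ and $0<\epsilon<1$, and put $\Gamma=\max\{1/\epsilon,\ \eta(z_0)/\min_j\chi_j(z_0)\}$. There is a $(1+\delta)\kappa_0$-balanced path $z_0,\dots,z_K$ with $\eta(z_K)\le\epsilon\,\eta(z_0)$ and

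$$
K=\mathcal O\!\left(1+\frac{\ln(2\Gamma)}{\ln(1+\delta/n)}\right),
$$

where the constant is absolute. The gap decreases at every step. If $\delta\le16n$, every step is a full Newton step (5) with a positive, $(1+6\delta)\kappa_0$-balanced perturbation.

*Proof:* Write $z_0=z(b)$, so that $\eta(z_0)=\|b\|^2$, and set

$$
\rho=\max\{2,(\delta/n)^{1/4}\},\qquad N=\Big\lceil\frac{81\rho^4n}{\delta}\Big\rceil,\qquad L=\Big\lceil\frac{\ln(2\Gamma)}{2\ln\rho}\Big\rceil .
$$

The path will have $2L$ phases of $N$ steps. If $\delta\le16n$, then $\rho=2$, $N=\mathcal O(n/\delta)$ and $n/\delta\le1/\ln(1+\delta/n)$. Otherwise $N=81$ and $\ln\rho\ge\frac18\ln(1+\delta/n)$. In both cases $K=2LN$ obeys the stated bound.

*1) The schedule.* For $l\ge0$ let

$$
a_l=\frac{1+\rho^{-L}}{1+\rho^{l-L}},\qquad \alpha_l=a_l-a_{l+1}.
$$

With $y=\rho^{l-L}$ we have $\alpha_l/a_{l+1}=(\rho-1)y/(1+y)$ and $\alpha_{l+1}/\alpha_l=\rho(1+y)/(1+\rho^2y)$. Consequently,

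$$
a_0=1,\quad a_{2L}=\rho^{-L},\quad a_{l+1}\ge\frac{a_l}{\rho},\quad \alpha_0\le\rho^{1-L}a_1,\quad \frac1\rho\le\frac{\alpha_{l+1}}{\alpha_l}\le\rho .\tag{8}
$$

*2) A family of paths.* Let $\Pi$ be the set of tuples $\pi=(\pi^1,\dots,\pi^{2L-1})$ of probability vectors on the agents. Given $\pi\in\Pi$, define

$$
p^l_j=\frac{\alpha_l\|b\|}{6\rho}\sqrt{\frac{\pi^l_i}{n}}\qquad(j\in I_i,\ 1\le l<2L),\qquad p^{2L}=0,
$$

and

$$
\omega^0=0,\qquad \omega^l=\frac{\omega^{l-1}}{2\rho}+p^l,\qquad u^l=a_lb+\omega^l .
$$

Since $|I_i|\le n$, we have $\|p^l\|\le\alpha_l\|b\|/(6\rho)$. Induction with (8) gives $\|\omega^l\|\le\alpha_l\|b\|/(3\rho)$. As $\rho\ge2$ and $\alpha_l\le a_l$, it follows that

$$
\|\omega^l\|\le\tfrac16a_l\|b\|,\qquad \|\omega^{l+1}-\omega^l\|\le\tfrac12\alpha_l\|b\|,\qquad \|u^{l+1}-u^l\|\le\tfrac32\alpha_l\|b\| .\tag{9}
$$

In phase $l$, for $0\le l<2L$, divide $[u^l,u^{l+1}]$ into $N$ equal parts. The iterates are the points $z(u)$ at the division points. Let $\mathcal E_i^l(\pi)$ be the largest value of $e_j/(4u_ju_j')$ over all $j\in I_i$ and all steps $u\to u'$ of phase $l$. This is a continuous function of $\pi$. By (6) and (9), the sum of all the $e_j$ over all steps of phase $l$ is at most

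$$
\frac{9\alpha_l^2\|b\|^2}{4N}.\tag{10}
$$

In phase $0$ we have $u_ju_j'\ge a_1^2\|b\|^2/\Gamma$. By (8), (10) and $\rho^{2L}\ge2\Gamma$,

$$
\mathcal E_i^0(\pi)\le\frac{9\Gamma\rho^{2-2L}}{16N}\le\frac{\rho^2}{N}\le\delta .
$$

Throughout phase $l\ge1$ we have $u\ge p^l/(2\rho)$. Hence $4u_ju_j'\ge\alpha_l^2\|b\|^2\pi_i^l/(36\rho^4n)$ for $j\in I_i$. Keeping, for each agent, only the term that attains $\mathcal E_i^l$, we obtain from (10)

$$
\sum_i\pi_i^l\,\mathcal E_i^l(\pi)\le\frac{81\rho^4n}{N}\le\delta .\tag{11}
$$

*3) The choice of $\pi$.* Let $\mathcal E=(\mathcal E^1,\dots,\mathcal E^{2L-1})$. The map that sends $\pi$ to the Euclidean projection of $\pi+\mathcal E(\pi)$ onto $\Pi$ is continuous, and $\Pi$ is compact and convex. By Brouwer's theorem the map has a fixed point $\pi$. This point satisfies $\langle\mathcal E(\pi),\pi'-\pi\rangle\le0$ for all $\pi'\in\Pi$. Let $\pi'$ be obtained from $\pi$ by replacing $\pi^l$ with the $i$-th unit vector. Then (11) gives $\mathcal E_i^l(\pi)\le\delta$, for all $i$ and $l$.

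Every vector on a segment $[u^l,u^{l+1}]$ has the form

$$
ab+\omega,\qquad a>0,\quad\omega\ge0\text{ and constant on each }I_i .\tag{12}
$$

Such a vector is $\sqrt{\kappa_0}$-balanced, because $b$ is. By (7), the path is $(1+\delta)\kappa_0$-balanced.

*4) The gap.* The gap at $z(u)$ is $\|u\|^2$, which is convex along each phase. Its derivative at the end of phase $l$ is negative, since (9) gives

$$
\langle u^{l+1},u^l-u^{l+1}\rangle\ge a_{l+1}\alpha_l\|b\|^2\big(1-\tfrac12-\tfrac16-\tfrac1{12}\big)>0 .
$$

So the gap decreases at every step. Its final value is at most $(7/6)^2\rho^{-2L}\|b\|^2\le\epsilon\|b\|^2$.

*5) The perturbations.* Let $\delta\le16n$, so that $\rho=2$ and $N\ge81$. During a phase, $a$ and each $\omega_j$ in (12) stay at or above a quarter of their initial values. In one step they fall by at most $1/N$ of those values. Thus every step has $a'\ge\frac34a$ and $\omega'\ge\frac34\omega$. It follows that $2u'-u$ has the form (12) and that $2u'-u\ge\frac23u'$.

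The difference $z(u')-z(u)$ solves (5) with

$$
\beta_j=\lambda_js_j'+\lambda_j's_j-\lambda_js_j=u_j(2u_j'-u_j)+e_j .
$$

Here $0\le e_j\le4\delta u_ju_j'\le6\delta\,u_j(2u_j'-u_j)$, which proves the last claim. ∎

### B. Gates that are insensitive to the barrier parameters

For the lower bounds, fix $n\ge3$ and $\kappa\ge1$, and put

$$
q=1+\frac{\kappa}{n-2},\qquad J=\Big\lfloor\frac1{\ln q}\Big\rfloor\le n .
$$

A *network* has a clock variable $\tau$ and gate variables $w_1,w_2,\dots$. Gate $g$ has one or two *inputs*. Each input is a nonzero affine function of $\tau,w_1,\dots,w_{g-1}$ whose coefficients and constant term are nonnegative.

Each input $\ell$ of each gate $g$ is assigned to a separate agent. This agent has zero cost, two local variables $(w,v)$, and the $n$ constraints

$$
w\ge0\ \ (n-2\text{ copies}),\qquad w\le v,\qquad v\le U ,\tag{13}
$$

numbered in this order. The coupling constraints impose $w=w_g$ and $v=\ell$.

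A *clock* consists of one or more further agents. Each has a linear cost and one scalar variable, coupled to equal $\tau$. Its two constraints define an interval that contains $[0,1]$ and has right endpoint $1$.

Since $\tau\le1$ and each gate is bounded by its inputs, all inputs have a common upper bound independent of $U$. We take $U$ to be $1+\kappa$ times this bound. The result is a linear program (LP) of the form (1), whose local sets are triangles and intervals. It is strictly feasible: take $\tau=1/2$ and set each gate to half of its smallest input. Setting all gates to zero is feasible for every $\tau\in[0,1]$.

*Lemma 3:* At every point of $\mathcal B(\kappa)$, each gate satisfies

$$
\frac1q\min\ell\le w_g<\min\ell ,
$$

where the minimum is over the inputs of $g$.

*Proof:* The upper bound is strict feasibility. For the lower bound, let $\lambda_1^i,\dots,\lambda_n^i$ be the multipliers of a gate agent $i$, and let $\ell^i$ be its input. Balance gives $\lambda_n^i(U-v)\le\kappa\lambda_{n-1}^i(v-w)\le\kappa\lambda_{n-1}^iv$. Since $U-v\ge\kappa v>0$,

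$$
\lambda_n^i\le\lambda_{n-1}^i .\tag{14}
$$

The coupling constraints leave $\tau$ and the gate variables free. Stationarity of the Lagrangian in $w_g$ therefore reads

$$
\sum_{i\text{ of gate }g}\Big(\lambda_{n-1}^i-\sum_{k=1}^{n-2}\lambda_k^i\Big)=\sum_i\frac{\partial\ell^i}{\partial w_g}\big(\lambda_{n-1}^i-\lambda_n^i\big)\ge0 ,
$$

where the sum on the right is over all gate agents. So some agent $i$ of gate $g$ has $\sum_{k\le n-2}\lambda_k^i\le\lambda_{n-1}^i$. Adding $n-2$ balance inequalities of this agent gives

$$
(n-2)\lambda_{n-1}^i(\ell^i-w_g)\le\kappa w_g\sum_{k=1}^{n-2}\lambda_k^i\le\kappa w_g\lambda_{n-1}^i .
$$

Hence $\ell^i\le qw_g$. ∎

The proof never compares the products of two different agents.

### C. Lower bounds

We now connect gates so that one pass of the clock makes a ratio oscillate many times. A last layer of $2J+1$ gates forces that many changes of direction in each sweep of this ratio.

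*Lemma 4:* Let $0<\tau_0<\tau_1\le1$ and $R=\tau_1/\tau_0\ge(4q)^8$. Put $H=2q^{4J+4}$, and let $r$ be the largest integer with $H^{2^{r+1}}\le R$. Then

$$
0\le r\le\log_2\ln R,\qquad 2^r(2J+1)>\frac{\ln R}{20\ln q}.\tag{15}
$$

There is a network with $3r+4J+2$ gate agents such that, for any clock, every $\kappa$-balanced path on which $\tau$ takes both values $\tau_0$ and $\tau_1$ has more than $2^r(2J+1)$ steps.

*Proof:* We have $H^2\le4e^8q^8\le R$, so $r\ge0$. Also $2\ln H>1$, so $2^r\le\ln R$. Since $(2J+1)\ln q\ge1$, we have $\ln H\le5(2J+1)\ln q$. Together with $2^{r+2}\ln H>\ln R$, this proves (15).

*1) The network.* For $0\le k\le r$ let $T_k=H^{2^{r-k}}/(2q^2)$. Then

$$
T_0^2\le R,\qquad T_k=2q^2T_{k+1}^2\quad(k<r),\qquad T_r=q^{4J+2}>1 .
$$

Put $X_0=\tau$ and $Y_0=\sqrt{\tau_0\tau_1}$. The gates are:

- $Y_{k+1}$, with inputs $X_k$ and $Y_k$, for $0\le k<r$;
- $X_{k+1}$, with the single input $(X_k+Y_k)/(2qT_{k+1})$, for $0\le k<r$;
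- $W_j$, with inputs $X_r$ and $q^{4j}Y_r$, for $-J\le j\le J$.

On $\mathcal F^0$ all gates are positive, and so is $\tau$, because it is an input.

*2) Oscillation.* Parametrize the path by $[0,K]$, affinely between consecutive integers. The ratios $\varphi_k=X_k/Y_k$ are continuous in the parameter. Call a parameter interval a *$k$-sweep* if $\varphi_k$ equals $T_k$ at one end and $1/T_k$ at the other. Since $\varphi_0$ takes the values $R^{1/2}$ and $R^{-1/2}$, there is a $0$-sweep.

Let $k<r$. At either end of a $k$-sweep, Lemma 3 gives

$$
X_{k+1}\ge\frac{T_k\min(X_k,Y_k)}{2q^2T_{k+1}}\ge T_{k+1}Y_{k+1}.
$$

At some interior point $X_k=Y_k$, and there Lemma 3 gives

$$
X_{k+1}\le\frac{X_k}{qT_{k+1}}\le\frac{Y_{k+1}}{T_{k+1}} .
$$

So a $k$-sweep contains a $(k+1)$-sweep on each side of this point. By induction there are $2^r$ $r$-sweeps with disjoint interiors.

*3) Changes of direction.* Cut each $r$-sweep at the first times at which $\varphi_r$ reaches the levels $q^{4j\pm2}$. For each $j\in\{-J,\dots,J\}$, this gives an interval at whose ends $\varphi_r$ equals $q^{4j-2}$ and $q^{4j+2}$. Altogether we obtain $2^r(2J+1)$ intervals with disjoint interiors.

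Suppose that the path is affine on one of them, and write $X=X_r$ and $Y=q^{4j}Y_r$. At both ends $\min(X,Y)=(X+Y)/(1+q^2)$. Hence the linear inequality

$$
W_j<\frac{X+Y}{1+q^2}
$$

holds at both ends, and therefore on the whole interval. At a point where $X=Y$, Lemma 3 then gives

$$
\frac Xq\le W_j<\frac{2X}{1+q^2}\le\frac Xq ,
$$

a contradiction. Every interval thus has an integer in its interior, and $K-1\ge2^r(2J+1)$. ∎

Two different clocks account for the two terms of $\ln(M/\epsilon)=\ln(1/\epsilon)+\ln M$. Below, $M_0(n,\kappa)$ denotes a sufficiently large polynomial in $n$ and $\kappa$.

*Theorem 2:* Let $n\ge3$ and $\kappa\ge1$. There are LPs of the form (1), with at most $n$ inequality constraints per agent, that have the following properties.

(a) For every $0<\bar\eta\le(4q)^{-8}/3$, there is one with at most $3\log_2\ln(1/\bar\eta)+4J+3$ agents in which every $\kappa$-balanced path from $z(\mathbf 1)$ to a point with $\eta\le\bar\eta$ has more than $\ln(1/(3\bar\eta))/(20\ln q)$ steps.

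(b) For every $M\ge M_0(n,\kappa)$, there is one with at most $M$ inequality constraints in which every $\kappa$-balanced path from $z(\mathbf 1)$ to a point with $\eta\le\eta(z(\mathbf 1))/10$ has more than $\ln M/(100\ln q)$ steps.

*Proof:* (a) Use Lemma 4 with $\tau_0=\bar\eta$ and $\tau_1=1/3$. The clock is one agent with cost $\tau$ and constraints $0\le\tau\le1$. At $z(\mathbf 1)$, stationarity in $\tau$ and (14) give

$$
1-\frac1\tau+\frac1{1-\tau}=\sum_i\frac{\partial\ell^i}{\partial\tau}\big(\lambda^i_{n-1}-\lambda^i_n\big)\ge0 ,
$$

so $\tau>1/3$. The optimal value is $0$, so the path ends with $\tau\le\eta\le\bar\eta$. Lemma 4 applies.

(b) Let $k=\lfloor M/3\rfloor$, and use Lemma 4 with $\tau_0=k^{-1/4}$ and $\tau_1=1/2$. For $M\ge M_0$ we have $R\ge\max\{(4q)^8,M^{1/5}\}$, and the number $M'$ of gate constraints satisfies

$$
M'\le n(3\log_2\ln R+4J+2)\le\sqrt k .
$$

The clock consists of $k$ agents, each with cost $-2\tau/3$ and constraints $-3\le\tau\le1$. There are $2k+M'\le3k$ inequalities in total.

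Let $x^\circ$ be the feasible point at which $\tau$ and all gates vanish, and let $s^\circ$ be its slack vector. At $z(\mathbf 1)$, multiply the last equation of (3) by $x-x^\circ$ to get

$$
c^T(x-x^\circ)+\sum_j\Big(\frac{s_j^\circ}{s_j}-1\Big)=0 .
$$

Each gate constraint contributes at least $-1$. Since $0<\tau<1$, each clock agent contributes

$$
-\frac{2\tau}3+\frac{\tau}{1-\tau}-\frac{\tau}{3+\tau}\ge\tau^2 .
$$

Thus $k\tau^2\le M'\le\sqrt k$, and the path starts with $\tau\le\tau_0$.

The optimal value is $-2k/3$ and the initial gap is at most $3k$. The path therefore ends with $\frac{2k}3(1-\tau)\le\frac{3k}{10}$, which gives $\tau>\tau_1$. Lemma 4 applies again. ∎

*Corollary 1:* For all $\kappa\ge2$ and integers $r\ge1$, there is an LP with $3r+3$ agents, each with at most three inequality constraints, in which every $\kappa$-balanced path from $z(\mathbf 1)$ to a sufficiently small gap has more than $2^r$ steps.

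*Proof:* For $n=3$ we have $q\ge3$ and $J=0$. Put $R=H^{2^{r+1}}\ge16q^{16}\ge(4q)^8$, and use the construction in (a) with $\bar\eta=1/(3R)$. ∎

### D. The worst-case number of steps

For a given problem, consider the least number of steps of a $\kappa$-balanced path from $z(\mathbf 1)$ to a point with $\eta\le\epsilon\,\eta(z(\mathbf 1))$. Let $K^*(n,M,\kappa,\epsilon)$ be the supremum of this number over all problems (1) that satisfy Assumptions 1–3 and have at most $M$ inequality constraints, at most $n$ of them per agent.

*Theorem 3:* There are absolute constants $c_1,c_2>0$ such that, whenever $n\ge3$, $\kappa\ge2$, $M\ge M_0(n,\kappa)$ and $\exp(-2^{M/(4n)})\le\epsilon\le1/10$,

$$
c_1\frac{\ln(M/\epsilon)}{\ln(1+\kappa/n)}\le K^*(n,M,\kappa,\epsilon)\le c_2\frac{\ln(M/\epsilon)}{\ln(1+\kappa/n)} .
$$

The lower bound already holds for LPs.

*Proof:* For the upper bound, apply Theorem 1 with $\kappa_0=1$ and $\delta=\kappa-1\ge\kappa/2$. Then $2\Gamma\le M/\epsilon$ and $\ln(1+\delta/n)\ge\frac12\ln(1+\kappa/n)$. The additive constant is absorbed because $M\ge1+\kappa$.

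For the lower bound, note that $\ln q\le\ln(1+3\kappa/n)\le3\ln(1+\kappa/n)$. If $\epsilon>M^{-4}$, then $\ln M>\frac15\ln(M/\epsilon)$, and Theorem 2(b) suffices.

If $\epsilon\le M^{-4}$, put $\bar\eta=\epsilon M$. Then $1/(3\bar\eta)\ge(M/\epsilon)^{1/2}\ge(4q)^8$, so Theorem 2(a) applies. Since $\log_2\ln(1/\bar\eta)\le M/(4n)$, its LP has at most $3M/4+n(4J+3)\le M$ inequalities. Its initial gap is at most $M$, so the path must reach $\eta\le\bar\eta$. This takes more than $\ln(M/\epsilon)/(40\ln q)$ steps. ∎

Some lower limit on $M$ is necessary. When $\kappa$ is fixed and $M$ is much smaller than $n^2$, the short-step bound $\mathcal O(\sqrt M\log(1/\epsilon))$ of [13] is smaller than (2).

### E. Agents with two constraints

The condition $n\ge3$ is also needed. Under Assumptions 2 and 3, an agent with two constraints has a scalar variable restricted to an interval. For LPs of this kind, neither the size nor the accuracy forces long paths.

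*Theorem 4:* Suppose that (1) is an LP and that every agent has two inequality constraints. Then any two points of $\mathcal B(1)$ are joined by a $4$-balanced path with five steps. In particular, this holds for any two points of the central path.

*Proof:* After an affine change of variables and a rescaling that preserves the products, each agent has $x\in[-1,1]$, slacks $s^\pm=1\mp x$ and multipliers $\lambda^\pm$. The last equation of (3) does not involve $x$, and it involves $\lambda$ only through the differences $\zeta=\lambda^+-\lambda^-$. On $\mathcal B(1)$ we have $\lambda^+(1-x)=\lambda^-(1+x)$, so $\zeta$ and $x$ have the same sign for every agent.

For each agent, define multipliers with difference $\zeta$ by

$$
(\lambda^+,\lambda^-)(x,\zeta)=\begin{cases}
\zeta\,(3-2x,\ 2-2x),&\zeta>0,\ -\frac12\le x<1,\\
(1,1),&\zeta=0,\ |x|\le\frac12,\\
|\zeta|\,(2+2x,\ 3+2x),&\zeta<0,\ -1<x\le\frac12 .
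\end{cases}
$$

They are positive, and they are affine in $x$ for fixed $\zeta$. The ratio of the two products is $(3-2x)/(2+2x)$ in the first case and $(1-x)/(1+x)$ in the second. The third case is symmetric to the first. The ratio always lies in $[1/4,4]$.

Let the two given points have components $(x,\lambda,\gamma)$ and $(x',\lambda',\gamma')$, with differences $\zeta$ and $\zeta'$. Put $\bar x=(x+x')/2$. By the sign property, $\lambda(\cdot,\zeta)$ is defined on the segment $[x,\bar x]$, and $\lambda(\cdot,\zeta')$ is defined on $[\bar x,x']$. Take the path

$$
(x,\lambda)\to(x,\lambda(x,\zeta))\to(\bar x,\lambda(\bar x,\zeta))\to(\bar x,\lambda(\bar x,\zeta'))\to(x',\lambda(x',\zeta'))\to(x',\lambda'),
$$

with $\gamma$ at the first three points and $\gamma'$ at the last three. All six points lie in $\mathcal B(4)$. The second and fourth segments lie in $\mathcal B(4)$ by the ratio computation. On the other three segments $x$ is fixed, so the products vary affinely and remain in the convex cone of $4$-balanced vectors. ∎

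### F. Conclusion

We have determined, up to absolute constants and in the range of Theorem 3, the worst-case number of feasible straight steps when each agent chooses its own barrier parameter and stays locally centered. For a fixed centering tolerance the answer is $\Theta(n\ln(M/\epsilon))$. The lower bound covers the safeguarded scheme of [4], and it persists when all safeguards that link different agents are removed. It does not cover infeasible iterates or steps that abandon local centrality, such as the unsafeguarded long steps in the experiments of [4]. The matching paths consist of Newton steps, but their perturbations come from a fixed point. It remains open whether such perturbations can be computed with few communication rounds.
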